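# Offset Laminar Regret Decomposition: Optimal Regret for Convex Losses in Sequential Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The laminar regret decomposition of Farina, Kroer, and Sandholm bounds the regret of a sequential decision process with convex decision sets and convex losses by a weighted sum of local regrets. We strengthen it by subtracting an offset from every local regret. The offsets telescope over the tree, so they are paid for only once, and we give a local regret minimizer whose offset regret does not grow with time. For bounded convex losses the resulting regret after $T$ rounds is at most $18\sqrt{TD\ln(9\min\{D,H\})}$. Here $H$ is the depth and $D$ is the largest total dimension of the decision sets that one strategy reaches. The original decomposition cannot certify a bound below order $\sqrt{TDH}$ in general, whatever local regret minimizers are used. We prove that our rate is optimal in the worst case among all algorithms, including its logarithmic factor. We also prove a lower bound of order $\sqrt{TD}$ on every tree of simplexes.

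## Introduction

*Counterfactual regret minimization (CFR)* (Zinkevich et al. 2007) reduces learning in an extensive-form game to separate learning problems at its decision points. It underlies the main successes in computer poker (Bowling et al. 2015; Brown and Sandholm 2018). Farina, Kroer, and Sandholm (2019a), henceforth FKS, extended the reduction from simplexes and linear losses to compact convex sets and convex losses. Their main theorem (Theorem 2 of that paper) states that

$$R^T\le \max_{\hat x\in X}\sum_{j}\pi_j(\hat x)\,\hat R^T_j, \tag{1}$$

where $\hat R_j^T$ is the *laminar regret* at decision point $j$ and $\pi_j(\hat x)$ is the reach of $j$ under $\hat x$.

Later work turned (1) into a calculus for composing regret minimizers (Farina, Kroer, and Sandholm 2019b) and used it for faster convergence in self-play (Farina et al. 2019; Anagnostides, Farina, and Sandholm 2023; Liu et al. 2023). Against an adversary, the case of simplexes and *linear* losses is settled. With $N$ reduced pure strategies, regret $O(\sqrt{T\ln N})$ is achievable (Farina et al. 2022; Bai et al. 2022; Fan, Kroer, and Farina 2024), and this is optimal on every tree for large $T$ (Soleymani et al. 2026).

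For the general convex setting of FKS, we know of two routes to a bound. Both use continuous exponential weights, which has regret $O(\sqrt{dT\ln T})$ for bounded convex losses in dimension $d$ (see Bubeck 2011). Running it on the whole sequence-form set costs the dimension of that set, which can be exponential in $D$. Running it at each decision point, tuned to the local scale of the losses, gives $O(\sqrt{TDH\ln T})$ by (1) and Cauchy–Schwarz.

In this paper we show that the optimal worst-case regret in this setting is

$$\Theta\Big(\min\Big\{T,\ \sqrt{TD\ln\big(1+\min\{D,H\}\big)}\Big\}\Big).$$

The upper bound comes from a stronger form of (1), which we call the *offset laminar regret decomposition*. The algorithm keeps the architecture of FKS: each decision point has its own regret minimizer and reports only its current value to its parent. No Lipschitz or smoothness assumption is needed.

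The lower bound holds for all algorithms, local or not. It shows that convex losses carry a price for depth, whereas the linear rate depends on $N$ alone. For each individual tree of simplexes we determine the minimax regret up to a factor $O(\sqrt{\ln(1+H)})$.

## Regret Minimization

In online convex optimization (Zinkevich 2003), a learner picks $x^t$ from a set $X$ and then observes a loss $\ell^t$. Its regret is

$$R^T=\sup_{\hat x\in X}\sum_{t=1}^T\big(\ell^t(x^t)-\ell^t(\hat x)\big).$$

Following Abernethy, Hazan, and Rakhlin (2008), we build regularizers from self-concordant barriers. Let $Z$ be a compact convex set of dimension $d\ge1$. Interiors and derivatives are taken in its affine hull. The set $Z$ has a self-concordant barrier $F$ with parameter $d$ (Lee and Yue 2021). Let $o$ be the minimizer of $F$, normalize $F(o)=0$, and write $y[s]=(1-s)y+so$. We use two standard facts (Nesterov and Nemirovskii 1994, Chapter 2).

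* **(B1)** $0\le F(y[s])\le d\ln(1/s)$ for all $y\in Z$ and $s\in(0,1]$.
* **(B2)** If $z$ is interior and $v^\top\nabla^2F(z)v\le1$, then $z+v\in Z$.

Write $\mathcal B_F(z',z)=F(z')-F(z)-\langle\nabla F(z),z'-z\rangle$ for the Bregman divergence. The following consequence of (B2) is proved in the supplementary material.

**Lemma 1.** *Let $w$ be affine, nonnegative on $Z$, and not identically zero on $Z$. For all interior $z,z'$ and all $\alpha\le2/3$,*

$$\mathcal B_F(z',z)\ge\alpha\,\frac{w(z')-w(z)}{w(z)}-\alpha^2 .$$

## Sequential Decision Making

A process consists of a finite tree $\mathcal J$ of decision points with root $r$. Decision point $j$ has $n_j$ actions and a nonempty compact convex set $X_j\subseteq\Delta_{n_j}$ of dimension $d_j$. The decision points that may follow action $a$ at $j$ form the set $\mathcal C_{j,a}$, which may be empty. A strategy is a point of $X=\prod_jX_j$. Its reaches are $\pi_r(x)=1$ and $\pi_k(x)=\pi_j(x)x_{j,a}$ for $k\in\mathcal C_{j,a}$.

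The *reach dimension* of the process is $\max_{x\in X}\sum_j\pi_j(x)d_j$. Its *depth* is the largest number of decision points with $d_j\ge1$ on a path from the root. For example, take a complete binary tree with $H$ levels, $X_j=\Delta_2$, and one successor per nonterminal action. Its reach dimension is $H$, while its sequence-form set has dimension $2^H-1$.

Every non-root decision point has exactly one parent action. Hence, for all $\hat x\in X$ and all real numbers $(E_j)$,

$$\sum_j\pi_j(\hat x)\sum_a\hat x_{j,a}\Big(E_j-\sum_{k\in\mathcal C_{j,a}}E_k\Big)=E_r. \tag{2}$$

## Regret in Sequential Decision Making

As in FKS, losses are *separable*: $\ell^t(x)=\sum_j\pi_j(x)\ell_j^t(x_j)$ with each $\ell^t_j$ convex. We let the local loss be given in the form

$$\ell^t_j(u)=f_j^t(u)+\langle c_j^t,u\rangle,$$

where $c_j^t$ is a vector of action costs, possibly zero, and $f^t_j$ is a bounded convex function. Put $b_j^t=\sup_{X_j}|f_j^t|$, and define the *magnitude* of the loss below $j$ by

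$$M_j^t=b_j^t+\max_a\Big(|c^t_{j,a}|+\sum_{k\in\mathcal C_{j,a}}M_k^t\Big).$$

Throughout, losses are *normalized*, meaning $M_r^t\le1$. This implies $|\ell^t|\le 1$ and $M^t_j\le1$ for all $j$. When every $f_j^t$ vanishes, the magnitude is the treeplex $\ell_\infty$ norm of Fan, Kroer, and Farina (2024). It is then at most $1$ in any game with payoffs in $[-1,1]$.

Given the learner's strategy $x^t$, define bottom-up

$$q^t_{j,a}=c_{j,a}^t+\sum_{k\in\mathcal C_{j,a}}V_k^t,\qquad \hat\ell_j^t(u)=f_j^t(u)+\langle q_j^t,u\rangle,\qquad V_j^t=\hat\ell_j^t(x_j^t).$$

The function $\hat\ell^t_j$ is the laminar loss of FKS, and $\hat R^T_j$ is the regret on these losses. By induction, $|V_j^t|\le M_j^t$ and $|q^t_{j,a}|\le M_j^t-b_j^t$.

Apply (2) with $E_j=V_j^t$. The choice $\hat x=x^t$ gives $V_r^t=\ell^t(x^t)$. A general $\hat x$ then gives the known identity behind (1):

$$\ell^t(x^t)-\ell^t(\hat x)=\sum_j\pi_j(\hat x)\big(\hat\ell_j^t(x_j^t)-\hat\ell_j^t(\hat x_j)\big). \tag{3}$$

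We call a regret minimizer at $j$ *local* if its only feedback is the pair $(f_j^t,q_j^t)$ that makes up its laminar loss. Better local regret minimizers cannot remove the polynomial dependence on depth from (1).

**Observation 1.** *For every $H$ there is a process of depth and reach dimension $H$ with the following property. For any local regret minimizers, some normalized loss sequence makes the right-hand side of (1) at least $H\sqrt T/4$ in expectation.*

The proof is in the supplementary material.

## Offset Laminar Regret Decomposition

Call weights $\theta_j\in[0,1/3]$ *admissible* if at least one of the following holds:

* **(a)** they sum to at most $1/3$ along every path from the root;
* **(b)** $\sum_j\pi_j(\hat x)\theta_j\le1/3$ for every $\hat x\in X$.

Fix admissible weights. With squares of vectors taken coordinatewise, the *offset* at $j$ is

$$O_j^t(u)=\langle (q_j^t)^2,u\rangle-\langle q_j^t,x_j^t\rangle^2+2b_j^t+4\theta_jM_j^t .$$

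For $\lambda\ge0$, the *offset laminar regret* is

$$\hat R_j^T(\lambda)=\sup_{u\in X_j}\sum_{t=1}^T\Big(\hat\ell_j^t(x_j^t)-\hat\ell_j^t(u)-\lambda O_j^t(u)\Big).$$

We borrow the word "offset" from Rakhlin and Sridharan (2014). The cancellation in the next proof is related to the total-variance argument in reinforcement learning (Azar, Munos, and Kappen 2013). Here the values belong to the learner while the reaches belong to the comparator.

**Theorem 1.** *For every $\lambda\ge0$ and all sequences of strategies and normalized losses,*

$$R^T\le\max_{\hat x\in X}\sum_j\pi_j(\hat x)\hat R_j^T(\lambda)+\frac{13}{3}\lambda T .$$

*Proof.* By (3), it suffices to show $\sum_j\pi_j(\hat x)O_j^t(\hat x_j)\le13/3$ for each $t$ and $\hat x$. We drop $t$. Sums over $k$ range over $\mathcal C_{j,a}$.

Put $P_j=M_j-b_j$ and $\bar q_j=\langle q_j,x_j\rangle$. Since $V_j=f_j(x_j)+\bar q_j$,

$$V_j^2-\bar q_j^2\le b_j^2+2b_jP_j=M_j^2-P_j^2.$$

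The expression $q_{j,a}^2-\sum_kV_k^2$ is a polynomial in $c_{j,a}$ and the $V_k$ with nonnegative coefficients. Therefore

$$q_{j,a}^2-\sum_kV_k^2\le\Big(|c_{j,a}|+\sum_kM_k\Big)^2-\sum_kM_k^2\le P_j^2-\sum_kM_k^2 .$$

Adding the two inequalities gives $q_{j,a}^2-\bar q_j^2\le E_j-\sum_kE_k$ with $E_j=M_j^2-V_j^2$. By (2),

$$\sum_j\pi_j(\hat x)\big(\langle q_j^2,\hat x_j\rangle-\bar q_j^2\big)\le M_r^2-V_r^2\le1 .$$

Next, $b_j\le M_j-\sum_kM_k$ for every action, so (2) gives $\sum_j\pi_j(\hat x)b_j\le1$.

Finally, we claim $\sum_j\pi_j(\hat x)\theta_jM_j\le1/3$. Under (b) this follows from $M_j\le1$. Under (a), let $\Theta_j$ be the largest sum of weights along a downward path starting at $j$. Then $\theta_jM_j\le\Theta_jM_j-\sum_k\Theta_kM_k$, and (2) bounds the sum by $\Theta_rM_r\le1/3$.

The three parts add up to at most $1+2+4/3=13/3$. ∎

Setting $\lambda=0$ recovers (1). For $\lambda>0$, we now show that each local term can be bounded independently of $T$.

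### A local regret minimizer with bounded offset regret

If $d_j=0$, then $u=x_j^t$ and $O^t_j(u)\ge0$, so $\hat R_j^T(\lambda)\le0$. Now fix $j$ with $d_j\ge1$ and $\theta_j>0$, and drop the subscript. Let $F$ and $o$ be the barrier and center of $Z=X_j$. For $0<\lambda\le1/4$, set

$$\eta=\frac\lambda9,\qquad\gamma=8\eta\theta,\qquad\psi(y)=\frac1\theta\int_\gamma^{\gamma+\theta}F(y[s])\,ds .$$

Note that $\eta\le1/36$ and $\gamma+\theta\le1/2$. The function $\psi$ is convex and differentiable on all of $Z$. By (B1),

$$0\le\psi\le\frac d\theta\int_0^\theta\ln(1/s)\,ds=d\ln(e/\theta). \tag{4}$$

In round $t$ the regret minimizer computes

$$y^t\in\arg\min_{y\in Z}\Phi_t(y),\qquad\Phi_t(y)=\frac2\eta\psi(y)+\sum_{t'<t}\langle\xi^{t'}+g^{t'},y\rangle,$$

and recommends the interior point $x^t=y^t[\gamma]$. On receiving feedback, it takes a subgradient $\xi^t$ of $f^t$ at $x^t$ and sets $g^t=q^t+\lambda(q^t)^2$.

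The quadratic correction comes from second-order algorithms for expert advice (Cesa-Bianchi, Mansour, and Stoltz 2007; Steinhardt and Liang 2014). Shrinking toward a center is also a standard device (Flaxman, Kalai, and McMahan 2005). We average the barrier over shrinkage levels so that the gain from shrinking cancels the cost of large subgradients.

**Theorem 2.** *For every $T$, this local regret minimizer satisfies*

$$\hat R_j^T(\lambda)\le\frac{18\,d_j\ln(e/\theta_j)}{\lambda}.$$

*Proof.* Write $\operatorname{Var}_x(q)=\langle q^2,x\rangle-\langle q,x\rangle^2$. By convexity of $f^t$, the $t$-th summand of the offset regret against $u$ is at most

$$\langle\xi^t+g^t,x^t-u\rangle-\lambda\big(\operatorname{Var}_{x^t}(q^t)+2b^t+4\theta M^t\big). \tag{5}$$

Optimality of $y^t$ gives $\Phi_t(y^{t+1})\ge\Phi_t(y^t)+\frac2\eta\mathcal B_\psi(y^{t+1},y^t)$. Sum over $t$, and use (4) and $\Phi_{T+1}(y^{T+1})\le\Phi_{T+1}(u)$. This yields

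$$\sum_t\langle\xi^t+g^t,y^{t+1}-u\rangle\le\frac{2d\ln(e/\theta)}\eta-\frac2\eta\sum_t\mathcal B_\psi(y^{t+1},y^t). \tag{6}$$

Fix a round, drop $t$, and put $y'=y^{t+1}$ and

$$\mathcal B=\mathcal B_\psi(y',y)=\frac1\theta\int_\gamma^{\gamma+\theta}\mathcal B_F(y'[s],y[s])\,ds.$$

Since $2/\eta=18/\lambda$, the theorem follows from (5), (6), and the two inequalities

$$\langle\xi,x-y'\rangle\le\mathcal B/\eta+2\lambda b, \tag{7}$$

$$\langle g,x-y'\rangle\le\mathcal B/\eta+\lambda\operatorname{Var}_x(q)+4\lambda\theta M. \tag{8}$$

*Proof of (7).* The affine function $w(z)=b-f(x)-\langle\xi,z-x\rangle$ satisfies $w(z)\ge b-f(z)\ge0$ on $Z$. The left side of (7) equals $w(y')-w(x)$, so we may assume that $w$ is not identically zero on $Z$.

Let $W(s)=w(y[s])$, which is affine in $s$ and positive for $s\in(0,1]$. Put $W_0=W(\gamma)=w(x)\le2b\le2$ and $W_1=W(\gamma+\theta)$. Extrapolating to $s=0$ gives

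$$w(y)=W_0-8\eta(W_1-W_0). \tag{9}$$

Since $w(y)\ge0$, we get $2\eta W_1\le(1+8\eta)W_0/4\le2/3$. Also $2\eta W_0\le2/3$.

Let $\delta=w(y')-w(y)$. We claim that

$$\delta\le\mathcal B/\eta+4\eta W_0W_1. \tag{10}$$

This is clear if $\delta\le0$. Otherwise, for $s\in[\gamma,\gamma+\theta]$, apply Lemma 1 with

$$\alpha=\frac{2\eta W_0W_1}{W(s)}\le2\eta\max\{W_0,W_1\}\le\frac23.$$

Because $w(y'[s])-w(y[s])=(1-s)\delta\ge\delta/2$, we obtain

$$\mathcal B_F(y'[s],y[s])\ge\frac{W_0W_1}{W(s)^2}\big(\eta\delta-4\eta^2W_0W_1\big).$$

The average of $W(s)^{-2}$ over $[\gamma,\gamma+\theta]$ is exactly $1/(W_0W_1)$. This proves (10).

Combining (9), (10), and $W_0\le2$, we see that the terms in $W_1$ cancel:

$$w(y')-w(x)\le\frac{\mathcal B}\eta+8\eta W_1-8\eta(W_1-W_0)\le\frac{\mathcal B}\eta+16\eta b.$$

As $16\eta\le2\lambda$, this gives (7).

*Proof of (8).* The map $v\mapsto v+\lambda v^2$ is increasing and $\frac32$-Lipschitz on $[-1,1]$. Hence $\operatorname{Var}_x(g)\le\frac94\operatorname{Var}_x(q)$. Also, since $|q_a|\le M$, any two coordinates of $g$ differ by at most $2M$. Subtracting a constant from $g$ does not affect (8), so assume $\langle g,x\rangle=0$. Then $|g_a|\le2M\le2$.

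For each coordinate $a$ that is not identically zero on $Z$, apply Lemma 1 with $w(z)=z_a$ and $\alpha=-\eta g_a/(1-s)$. Note that $|\alpha|\le2\eta|g_a|\le 1/9$. Averaging these inequalities with weights $y[s]_a$ gives

$$\mathcal B_F(y'[s],y[s])\ge\eta\langle g,y-y'\rangle-4\eta^2\langle g^2,y[s]\rangle .$$

For $s\in[\gamma,\gamma+\theta]$ we have $y[s]\le x+\theta o$ coordinatewise. Thus $\langle g^2,y[s]\rangle\le\operatorname{Var}_x(g)+4\theta M$, and averaging over $s$ yields

$$\langle g,y-y'\rangle\le\mathcal B/\eta+9\eta\operatorname{Var}_x(q)+16\eta\theta M .$$

Finally, $\langle g,x-y\rangle=\gamma\langle g,o-y\rangle\le16\eta\theta M$. Adding the last two inequalities and using $\lambda=9\eta$ gives (8). ∎

### The overall regret

**Theorem 3.** *Let the weights be admissible, with $\theta_j>0$ whenever $d_j\ge1$. Let $L>0$ satisfy*

$$L\ge\max_{\hat x\in X}\sum_{j:\,d_j\ge1}\pi_j(\hat x)\,d_j\ln(e/\theta_j).$$

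*With $\lambda=\min\{1/4,\,2\sqrt{L/T}\}$, the local regret minimizers above guarantee $R^T\le18\sqrt{TL}$ for every sequence of normalized losses.*

*In particular, let $D,H\ge1$. On every process of reach dimension at most $D$ and depth at most $H$, they can be tuned to guarantee*

$$R^T\le18\sqrt{TD\ln(9\min\{D,H\})}.$$

*Proof.* If $T<64L$, then $R^T\le2T\le16\sqrt{TL}$. Otherwise Theorems 1 and 2 give

$$R^T\le\frac{18L}\lambda+\frac{13}3\lambda T=\Big(9+\frac{26}3\Big)\sqrt{TL}\le18\sqrt{TL}.$$

For the second claim, take $\theta_j=1/(3\min\{D,H\})$ when $d_j\ge1$ and $\theta_j=0$ otherwise. These weights satisfy (a) if $H\le D$ and (b) if $D\le H$. Since $3e<9$, we may take $L=D\ln(9\min\{D,H\})$. ∎

On the process of Observation 1, this guarantee is $O(\sqrt{TH\ln(1+H)})$, while (1) cannot certify less than $H\sqrt T/4$.

## Lower Bounds

Both lower bounds apply to arbitrary, possibly randomized, algorithms. The constructions use random *tests*, which reward the learner for moving away from the boundary of a decision set. Action costs cancel the tests in expectation, and the comparator profits from fluctuations in the number of tests. We need the following estimate, proved in the supplementary material.

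**Lemma 2.** *If $N$ is binomial with $\tau\ge n\ge1$ trials and success probability $1/(2n)$, then $\mathbb E|N-\mathbb EN|\ge\frac16\sqrt{\tau/n}$.*

The first bound shows that the reach dimension must be paid for on every tree of simplexes.

**Theorem 4.** *Suppose $X_j=\Delta_{n_j}$ for all $j$, and let $D\ge1$ be the reach dimension. For every $T\ge D$ and every algorithm, some normalized loss sequence gives $\mathbb ER^T\ge\sqrt{TD}/48$.*

Its proof is also in the supplementary material. The second bound matches Theorem 3 in all three parameters.

**Theorem 5.** *For all integers $D,H,T\ge1$, there is a process of reach dimension at most $D$ and depth at most $H$ with the following property. For every algorithm, some normalized loss sequence gives*

$$\mathbb ER^T\ge\frac1{2304}\min\Big\{T,\ \sqrt{TD\ln(9\min\{D,H\})}\Big\}.$$

The proof hides the comparator on a curved boundary and reveals it at finer and finer scales. M. Zhang (2026) uses a related succession of scales for alternating regret. Finer tests require larger action costs. Along a path of length $h$ these costs nearly cancel, so each can be about $\sqrt h$ times larger than a term-by-term bound would allow. This makes room for order $\ln h$ scales.

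*Proof.* Put $\Lambda=\min\{D,H\}$. If $\Lambda=1$ or $T<D$, apply Theorem 4 to a single simplex of dimension $\min\{D,T\}$. Otherwise set

$$h=\lfloor\Lambda/2\rfloor,\qquad m=\lfloor D/(2h)\rfloor,\qquad n=mh,\qquad\rho=\frac1{2n},$$

$$K=\min\{1+\lfloor\log_{81}h\rfloor,\ \lfloor T/n\rfloor\},\qquad\tau=\lfloor T/K\rfloor .$$

Then $D/4\le n\le D/2$, $K\ge1$, $9^{K-1}\le\sqrt h$, and $\tau\ge n$.

*The process.* The root has a single action, followed by the roots of $m$ complete ternary trees with $h$ levels. Within a tree, each nonterminal action has one successor. Every non-root decision set is the two-dimensional set

$$Y=\operatorname{conv}\{\beta(z):z\in[0,1]\},\qquad\beta(z)=\big((1-z)^2,\ 2z(1-z),\ z^2\big).$$

Call one level of one tree a *layer*. There are $n$ layers, and the reaches in each layer sum to $1$. So the reach dimension is $2n\le D$ and the depth is $h\le H$.

For an interval $I\subseteq[0,1]$ with left endpoint $z_0$, define

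$$w_I=|I|^{-2}\big(z_0^2,\ -z_0(1-z_0),\ (1-z_0)^2\big)-\tfrac5{18}\mathbf 1 .$$

Then $\langle w_I,\beta(z)\rangle=(z-z_0)^2/|I|^2-5/18$. This quantity is at least $-1$ for all $z$, and at most $1$ for $z\in I$. It is at most $-1/6$ on the left third of $I$ and at least $1/6$ on the right third.

*The losses.* There are $K$ phases of $\tau$ rounds. Any remaining rounds have zero loss. Each layer $i$ carries an interval $I_i$, initially $[0,1]$, which is replaced by one of its thirds after every phase. Within a phase, write $w_i=w_{I_i}$. Then $\|w_i\|_\infty\le2\cdot9^{K-1}\le2\sqrt h$.

Give action $a$ in layer $i$ the *toll* $\rho w_{i,a}$, which has absolute value at most $1/(m\sqrt h)$. A non-root decision point is *live* in the phase if all partial sums of the tolls on the path leading to it lie in $[-2/m,2/m]$.

The cost of a terminal action is the sum of the tolls paid at live decision points along its path, including its own toll if its decision point is live. All other action costs are zero. The live points on a path form an initial segment, so every cost has absolute value at most $3/m$. By linearity of expectation, the total action cost of a strategy $x$ is

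$$\sum_i\ \sum_{j\text{ live in layer }i}\pi_j(x)\,\rho\,\langle w_i,x_j\rangle. \tag{11}$$

Independently in each round, at most one layer is tested, each with probability $\rho$. If layer $i$ is tested, its live decision points receive the convex loss $f_j(u)=-\min\{1,\langle w_i,u\rangle\}$, which satisfies $|f_j|\le1$ on $Y$. All other $f_j$ vanish. The magnitude is at most $m\cdot(3/m)+1=4$, and we divide by $4$ at the end.

Let $N_i$ be the number of tests of layer $i$ in the phase. After the phase, replace $I_i$ by its right third if $N_i>\rho\tau$, and by its left third otherwise. The loss sequence does not depend on the learner's decisions.

*The learner.* Condition on the past and on $x^t$. By (11), the expected loss is a nonnegative combination of the terms $\langle w_i,x^t_j\rangle-\min\{1,\langle w_i,x^t_j\rangle\}\ge0$. So the learner's expected total loss is nonnegative.

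*The comparator.* Fix the outcome of all tests. Choose $z_i$ in the final interval of layer $i$, and let $\hat x_j=\beta(z_i)$ throughout that layer.

Fix a phase, and sample a path through one tree according to $\hat x$. Its $h$ tolls are independent. Each has mean at most $\rho$ in absolute value, so the mean of any partial sum is at most $1/(2m)$ in absolute value. The total variance is at most $1/m^2$. By Kolmogorov's maximal inequality, some partial sum leaves $[-2/m,2/m]$ with probability at most $4/9$. Hence the live points of each layer $i$ have total reach $P_i\ge1/2$.

Since $z_i\in I_i$, the tests are not truncated at $\hat x$. The comparator's loss in the phase is therefore

$$\sum_iP_i\,(\rho\tau-N_i)\,\langle w_i,\beta(z_i)\rangle\le-\frac1{12}\sum_i|N_i-\rho\tau| .$$

Sum over phases, apply Lemma 2, and divide by $4$:

$$\mathbb ER^T\ge\frac{K\sqrt{n\tau}}{288}\ge\frac{\sqrt{nKT/2}}{288}.$$

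If $K=\lfloor T/n\rfloor$, then $nK\ge T/2$ and the bound is at least $T/576$. Otherwise $81^K\ge h+1\ge\Lambda/2$, which gives $\ln(9\Lambda)\le8K$. Together with $n\ge D/4$, this makes the bound at least $\sqrt{TD\ln(9\Lambda)}/2304$. Some realization of the losses attains the expectation. ∎

## Application Domains

### Trees of simplexes

For $T\ge D$, Theorems 3 and 4 place the minimax regret of every tree of simplexes between $\sqrt{TD}/48$ and $18\sqrt{TD\ln(9H)}$. Convex losses can thus be much harder than linear ones. A chain of $H$ stop-or-continue decisions has regret $O(\sqrt{T\ln(1+H)})$ for linear losses but $\Omega(\sqrt{TH})$ for convex losses.

The logarithm disappears on regular trees in which every action is followed by an observation. Suppose all decision sets have the same dimension, and every action above the last level has the same number $m\ge2$ of successors. Give the $i$-th level from the bottom the weight $2^{-i}/3$, which satisfies (a). The total reach of that level is proportional to $m^{-i}$, so the reach-weighted mean of $i$ is at most $2$. We may therefore take $L=D\ln(12e)$, which gives $R^T\le34\sqrt{TD}$ at any depth. For simplexes this is optimal up to a constant.

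Barriers with parameter $d_j$ can be expensive to evaluate. The proof of Theorem 2 works for any self-concordant barrier, with its parameter in place of $d_j$. On a simplex or perturbed simplex, the logarithmic barrier has parameter $n_j\le2d_j$, and $\psi$ has a closed form.

### Regularized extensive-form games

Consider a zero-sum game with payoffs in $[-1,1]$ in which each player also pays a separable convex regularizer of magnitude at most $\kappa$. Each player's losses then have magnitude at most $1+\kappa$. FKS (Theorem 3) show that the saddle-point gap of the sequence-form averages is at most the sum of the average regrets. Our Theorem 3 therefore bounds the gap by

$$18(1+\kappa)\sum_{i=1}^2\sqrt{D_i\ln(9H_i)/T},$$

where $D_i$ and $H_i$ are the parameters of player $i$. Methods designed for self-play can converge faster in $T$. The regret guarantee here also holds against an arbitrary opponent and with regularizers that change in every round.

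## Conclusions and Future Research

We strengthened the laminar regret decomposition so that the term growing with time is paid once for the whole tree. With suitable local regret minimizers, it gives the optimal worst-case regret for bounded separable convex losses as a function of horizon, reach dimension, and depth.

Two questions remain open. We have not determined the minimax regret of every individual process: for trees of simplexes a factor $O(\sqrt{\ln(1+H)})$ remains, and for particular convex sets the dimension may overstate the difficulty. Also, our regret minimizers share a parameter $\lambda$ that depends on the whole tree, and we do not know whether it can be tuned locally.

## Supplementary Material

### Omitted proofs

**Proof of Lemma 1.** The function $w$ is positive on the interior of $Z$. By (B2), $w(z\pm v)\ge0$ whenever $v^\top\nabla^2F(z)v\le1$. Hence $\nabla^2F(z)\succeq\nabla w\nabla w^\top/w(z)^2$, so $F+\ln w$ is convex. With $p=w(z')/w(z)-1$, this gives

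$$\mathcal B_F(z',z)\ge p-\ln(1+p)\ge\alpha p+\alpha+\ln(1-\alpha).$$

The last step is $\ln v\le v-1$ at $v=(1+p)(1-\alpha)$.

It remains to check that $\ln(1-\alpha)+\alpha+\alpha^2\ge0$ for $\alpha\le2/3$. The derivative is $\alpha(1-2\alpha)/(1-\alpha)$, so the minimum is attained at $0$ or at $2/3$. The values there are $0$ and $10/9-\ln3>0$. ∎

**Proof of Lemma 2.** The variable $S=N-\mathbb EN$ has variance $\sigma^2\ge\tau/(4n)\ge1/4$, and $\mathbb ES^4\le3\sigma^4+\sigma^2\le7\sigma^4$. Hölder's inequality gives

$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}. \tag{12}$$

So $\mathbb E|S|\ge\sigma/\sqrt7\ge\frac16\sqrt{\tau/n}$. ∎

**Proof of Observation 1.** Take a chain of $H$ decision points with $X_j=\Delta_2$ and actions *stop* and *continue*. Stopping ends the process, and so does continuing at the last point. In each round, give the stop actions independent uniform costs in $\{-1,1\}$, and set all other losses to zero. These losses are normalized.

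Fix $j$. Let $S$ and $S'$ be the sums over $t$ of $q^t_{j,\text{stop}}$ and $q^t_{j,\text{continue}}$. Both have mean zero, as does $\sum_tV_j^t$. By locality, $S'$ is determined by the costs and regret minimizers strictly below $j$, so it is independent of $S$. Jensen's inequality and (12) give

$$\mathbb E\hat R_j^T=-\mathbb E\min\{S,S'\}=\tfrac12\mathbb E|S-S'|\ge\tfrac12\mathbb E|S|\ge\tfrac12\sqrt{T/3}\ge\sqrt T/4 .$$

The strategy that always continues has reach $1$ at all $H$ decision points. Summing over $j$ and fixing a suitable realization of the costs proves the claim. ∎

**Proof of Theorem 4.** The function $\sum_j\pi_j(x)d_j$ is affine in each $x_j$, so some pure strategy $v$ attains $D$. For $j$ reached by $v$, let $D_j$ be the sum of $d_k$ over the points $k$ reached by $v$ in the subtree of $j$, including $j$. Let $\mathcal J'$ consist of the reached points with $D_j>0$. A *deviation* is a pair $(j,a)$ with $j\in\mathcal J'$ and $a$ different from the action of $v$ at $j$. There are exactly $D$ deviations.

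Set $p_r=1$, and for each child $k\in\mathcal J'$ of $j\in\mathcal J'$ set $p_k=p_jD_k/(D_j-d_j)$. The values $p_k$ of the children of $j$ sum to at most $p_j$.

Put $\delta_j=1/(Dp_j)$. Then $D_r\delta_r=1$ and $D_k\delta_k=D_j\delta_j-d_j\delta_j$. Since $d_j\le D_j$, it follows that along every path from the root in $\mathcal J'$,

$$\sum_jd_j\delta_j\le1. \tag{13}$$

Let $\rho=1/(2D)$. In every round, give each deviation $(j,a)$ the cost $\rho/\delta_j=p_j/2$. Independently in each round, test at most one deviation, each with probability $\rho$. Testing $(j,a)$ means setting $f_j(u)=-\min\{1,u_a/\delta_j\}$. All other losses are zero.

By induction, the costs alone have magnitude at most $p_j/2$ below $j$. A test adds at most $1$. So the losses are normalized after division by $2$.

For any strategy $x$, the expected loss in a round is the sum over deviations of

$$\rho\,\pi_j(x)\big(x_{j,a}/\delta_j-\min\{1,x_{j,a}/\delta_j\}\big)\ge0.$$

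Thus the learner's expected total loss is nonnegative.

Let $N_{j,a}$ count the tests of $(j,a)$. Define $\hat x$ top-down as follows. For each deviation with $N_{j,a}>\rho T$, choose $\hat x_{j,a}$ so that $\pi_j(\hat x)\hat x_{j,a}=\delta_j/2$. Put all remaining probability on the actions of $v$.

By (13), a total reach of at most $1/2$ is diverted along any path. So $\hat x$ is well defined and $\pi_j(\hat x)\ge1/2$ on $\mathcal J'$. In particular $\hat x_{j,a}\le\delta_j$ for every deviation, and no test is truncated at $\hat x$. The total loss of $\hat x$ is therefore

$$-\frac12\sum_{(j,a)}(N_{j,a}-\rho T)_+ .$$

By Lemma 2, each positive part has expectation at least $\frac1{12}\sqrt{T/D}$. After division by $2$, the expected regret is at least $\sqrt{TD}/48$, and some realization of the losses attains this. ∎
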